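# Learning First-Order Theories from Object-Based Feedback Barely Better than Chance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how little a teacher needs to say about the objects in an example for first-order theories to be efficiently learnable. Known algorithms rely on membership queries, on a specially biased equivalence oracle, or on error-free pairings of objects. We show that a teacher who is barely better than chance can take their place. Shown a positive example with $N$ objects, the teacher need only point at each indispensable object with probability $(1+\gamma)/N$ rather than $1/N$. On negative examples the teacher may say anything. First, such feedback and ordinary equivalence queries suffice to learn connected definite theories exactly, with no exponential dependence on the number of variables. Second, all constant-free definite theories of fixed arity and a fixed number of variables per clause are learnable in polynomial time from equivalence queries and noisy pairing queries, at every noise rate below $1/2$. This settles an open problem of Selman and Fern. Third, the same weak feedback gives polynomial-time PAC learning of connected recursive Horn theories from interpretations. The thresholds $\gamma>0$ and $1/2$ are optimal unless DNF formulas are efficiently PAC learnable.

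## 1 Introduction

People who understand a relational concept can often indicate which objects matter in a scene, even when they cannot write the concept down. Selman and Fern [17] modeled this ability with two query types. A relevant object query asks which objects make an example positive, and a pairing query asks which objects play the same role in two examples. Their aim was to free the teacher from membership queries, which demand labels for examples invented by the learner.

Their algorithms achieve this only with a flawless teacher. They eliminate membership queries using either perfect pairings, or perfect relevance judgments together with an equivalence oracle that always prefers negative counterexamples. Once the teacher errs, perfect membership queries are needed again. They leave open noisy pairings, probabilistic and mixed relevance errors, and mislabeled examples.

The difficulty is that an answer about objects cannot be checked. A query may have many correct answers, so a majority vote over repetitions need not find one. A single wrong answer can turn a stored example negative, and both query types are undefined on negative examples.

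We show that the answers never need to be checked. The learner places many candidate generalizations side by side in one example, which is positive as long as any one candidate is. A slight statistical preference for indispensable objects is enough to shrink this example while keeping it positive. The learner does not find out which survivor is good, but it can generalize all of them and repeat. A single positive example thus yields a short list of clauses that contains a target clause.

Our main contribution is the resulting theorem that almost random relevance feedback can replace membership queries (Theorems 1 and 2). The same method solves the noisy pairing problem (Theorem 3), and a variant handles recursive Horn theories (Theorem 4). The results concern polynomial learnability. The queries are synthetic and can be large, and we have not optimized the polynomials.

## 2 Previous Work

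Horn formulas are learnable from membership and equivalence queries [2]. Khardon [15] extended this to function-free first-order Horn theories, with bounds exponential in the number of variables. Nonrecursive theories under ordinary subsumption can be learned from these queries without the exponential dependence [8]. Without membership queries, even conjunctive queries are not efficiently PAC learnable under standard assumptions [9].

The closest work on faulty teachers concerns monotone DNF. Angluin and Slonim [3] allow a constant fraction of membership queries to go unanswered, and Bshouty and Eiron [7] allow all but an inverse polynomial fraction. We borrow their device of adding unverified candidates to the hypothesis and letting counterexamples remove the wrong ones. In the incomplete model, an answer that is given is a trustworthy label. In our relevance model, no sequence of answers can certify that an example is positive.

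Other work studies a teacher who picks an example of a requested class from a pool [4], or who supplies the provenance of query answers [11]. Yang, Blum and Carbonell [18] consider asking whether two training examples satisfy a common DNF term, which is the propositional form of a pairing query. They prove that this does not make distribution-free DNF learning easier. So pairing queries cannot in general be confined to the training examples, even with a perfect teacher.

Our technique uses ideas from complexity theory. Choosing likely members of a set without deciding membership is the subject of selectivity [16, 13]. Pruning each level of a self-reduction tree goes back at least to [12]. Disjoint union serves as a logical OR in kernelization lower bounds [6].

## 3 Preliminaries

We use the setting of [17]. The predicates come from a set $P$ and have arity at most $a\ge1$. A *definite clause* is a set of function-free literals, exactly one of which, the *head*, is positive. The class $\mathcal H_D(P)$ consists of all finite sets of constant-free definite clauses. An *example* is a ground definite clause.

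A clause $C$ *covers* an example $E$ if $C\theta\subseteq E$ for an injective substitution $\theta$. This is called d-subsumption; *ordinary subsumption* drops the injectivity requirement. An example is *positive* if a clause of the target theory $T$ covers it, and *negative* otherwise. To *variabilize* an example is to replace its objects by distinct variables.

**Stems and Branches.** An object or variable is *local* if it does not occur in the head. The *stem* of a clause consists of the head and the body literals with no local argument. Join two of the remaining literals if they share a local argument. The resulting connected components are the *branches*, and $\mathrm{br}(E)$ is the multiset of branches of $E$.

The *size* of a branch is its number of literals. Its *pieces* are all the connected components that can be obtained by deleting one literal. We compare branches up to renaming of local arguments.

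For a stem $Z$ and a multiset $F$ of branches, $Z\oplus F$ is the example made of $Z$ and copies of the members of $F$ on disjoint sets of local objects. We write $F+G$ for multiset union and $cF$ for $c$ copies of $F$.

*Example 1.* The example
$$\mathit{big}(o),\ \mathit{on}(o,u),\ \mathit{red}(u),\ \mathit{near}(o,v)\rightarrow q(o)$$
has the stem $\mathit{big}(o)\to q(o)$ and the branches $\{\mathit{on}(o,u),\mathit{red}(u)\}$ and $\{\mathit{near}(o,v)\}$.

If $C$ covers $E$, the binding of its head variables is forced, and we identify them with the head objects of $E$. By injectivity, local variables go to local objects. Thus $C$ covers $Z\oplus F$ exactly when two independent conditions hold: the stem of $C$ is contained in $Z$, and some injective map of local variables sends each branch of $C$ into a member of $F$.

**Standard Query Types.** An *equivalence query* (EQ) on a theory $H$ returns "done" if $H$ and $T$ cover the same examples, and an arbitrary counterexample otherwise.

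A *witness* in a positive example $E$ is the set of local objects of $C\theta$, for some $C\in T$ and injective $\theta$ with $C\theta\subseteq E$. A perfect *relevant object query* (ROQ) returns the head objects and a minimal witness.

A perfect *pairing query* (PQ) takes two positive examples. It returns *false* if no target clause covers both. Otherwise it chooses such a clause and a covering substitution for each example, and it matches the objects bound to the same variable.

**Weak Relevance.** Deleting an object means deleting all literals that mention it. A local object of a positive example is *essential* if deleting it makes the example negative. An essential object belongs to every witness.

**Definition 1.** *A relevance oracle returns a possibly random set $Q$ of local objects of the queried example. It is $(\gamma,K)$-weak if, on every positive example with $N>K$ local objects and given any previous interaction, every essential object $o$ satisfies*
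$$\Pr[o\in Q]\ \ge\ \frac{\mathbb E|Q|+\gamma}{N}.$$
*Nothing is required on other examples. A refusal to answer counts as $Q=\emptyset$.*

A teacher who marks objects uniformly at random meets this condition with $\gamma=0$. A teacher who points at a single object must give each essential object probability at least $(1+\gamma)/N$. If target clauses have at most $k$ variables, the definition also includes the following teachers.

- A teacher who returns a witness with up to $f$ extra objects is $(1,k+f)$-weak. This covers the perfect and the verbose oracles of [17].
- A teacher who returns a witness with probability at least $p$, and anything at all otherwise, is $(1,\lceil (k+1)/p\rceil)$-weak once answers with more than $k$ objects are replaced by $\emptyset$. Indeed, $\Pr[o\in Q]\ge p$ and $|Q|\le k$.
- A teacher who chooses a witness, marks each of its objects with probability at least $p$, and marks each other object with probability at most $q<p$, is $(1,\lceil (k+1)/(p-q)\rceil)$-weak. Indeed, $\mathbb E|Q|\le qN+k$.

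Every oracle is weak for the empty theory, which is why its answers never certify that an example is positive.

| Symbol | Meaning |
|---|---|
| $m\ge1$ | bound on the number of target clauses |
| $k\ge1$ | bound on the number of variables in a target clause |
| $c\ge1$ | bound on the number of branches in a target clause; $c=k$ is always valid |
| $t$ | bound on the number of body literals in a target stem |
| $n$ | bound on the number of objects in a counterexample or training example |
| $L$ | $\lvert P\rvert(K+a)^a$ |
| $R$ | $(LK+1)^c$ |

**Table 1.** Notation. The learner knows $k,c,t$ and the oracle's parameters. We take $0<\gamma\le1$ and $K$ a positive integer.

## 4 Base Algorithm

**Overview.** The base algorithm, Candidates, receives one positive example and uses only a weak relevance oracle. It outputs at most $R$ multisets of branches, one of which is exactly the multiset of branches of a target clause. It alternates between generalizing a pool of branches in all possible ways and cutting the pool back with the procedure Prune.

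**Pruning Examples.** Prune repeatedly discards the object that the teacher marks least often.

```
1  N = number of local objects of E
2  while E has more than K local objects do
3  |  ask the oracle about E a total of r = ⌈2 (N/γ)² ln(N²/δ′)⌉ times
4  |  delete from E a local object that was marked least often
5  return E
```
**Algorithm Prune:** Shrinks $E$, with confidence parameter $\delta'$.

**Lemma 1.** *Whatever the answers, Prune asks at most $Nr$ queries and returns a subset of $E$ with the same stem and at most $K$ local objects. If $E$ is positive, the result is positive with probability at least $1-\delta'$.*

*Proof.* The first claim is immediate. For the second, consider an iteration that begins with a positive example having $N'\le N$ local objects, and let $o$ be essential. For the $i$th answer $Q_i$, put
$$X_i=\mathbf 1[o\in Q_i]-|Q_i|/N'.$$
Then $X_i\in[-1,1]$, and its mean given the past is at least $\gamma/N$.

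If $o$ is marked least often, its count is at most the average count, so $\sum_iX_i\le0$. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-r\gamma^2/(2N^2))\le\delta'/N^2$. A union bound over at most $N$ objects and $N$ iterations finishes the proof. □

We say that a call *fails* if it turns a positive example negative. Throughout the paper, the $i$th call to a randomized subroutine is given confidence parameter $\delta/(2i^2)$. With probability at least $1-\delta$ no call fails, and our proofs assume this event.

**Generating Candidates.** The search keeps a multiset $F$ of branches that it has guessed to be final, and a pool $B$ of branches of size at most $d$. It guesses which branches of size $d$ are also final, and it replaces all pool members of that size by their pieces.

```
1  Z = stem of E
2  return Search(∅, br(Prune(E)), L)

   Search(F, B, d):
3  if d = 0 then output F and return
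4  B⁻ = the members of B of size < d and the pieces of those of size d
5  for each multiset G of size-d members of B with |F| + |G| ≤ c do
6  |  U = Prune(Z ⊕ (F + G + cB⁻))
7  |  B′ = the branches of U that come from cB⁻
8  |  Search(F + G, B′, d − 1)
```
**Algorithm Candidates:** Lists possible branch multisets for a target clause. In line 5, $G$ may be empty and may repeat members.

**Correctness and Complexity.** Let $\mathcal T(F,B)$ be the set of target clauses that cover $Z\oplus(F+cB)$. The first lemma shows that this set only shrinks along the search.

**Lemma 2.** *If each member of $G$ and of $B'$ is contained in a member of $B$, then $\mathcal T(F+G,B')\subseteq\mathcal T(F,B)$.*

*Proof.* A target clause has at most $c$ branches, so a covering substitution touches at most $c$ members of $G+cB'$. These can be placed inside distinct members of $cB$. □

The teacher may have different clauses in mind at different times, and may combine branches that came from unrelated candidates. Our invariant therefore constrains every clause that is still available. Call a state $(F,B,d)$ *good* if:

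1. all members of $B$ have size at most $d$;
2. $\mathcal T(F,B)$ is nonempty;
3. for every $C\in\mathcal T(F,B)$, the multiset of branches of $C$ of size greater than $d$ is $F$.

**Lemma 3.** *If $(F,B,d)$ is good and $d\ge1$, then one of its recursive calls is on a good state.*

*Proof.* We begin with an observation. Suppose that a clause in $\mathcal T(F,B)$ covers $Z\oplus(F+D)$, where all members of $D$ have size at most $d$. Its branches of size greater than $d$ must be mapped into $F$. By condition 3 they have as many literals as $F$, so they use every literal and every local object of $F$. Its other branches are therefore mapped into $D$. In particular, its branches of size $d$ are mapped onto distinct members of $D$ of size $d$.

Choose $C\in\mathcal T(F,B)$ with as few branches of size $d$ as possible, and let $G$ be the multiset of these branches. By the observation with $D=cB$, each of them is a member of $B$. Also $|F|+|G|\le c$, so line 5 considers $G$.

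Each smaller branch of $C$ is mapped to a connected set of fewer than $d$ literals inside a member $b$ of $B$. If $b$ has size less than $d$, then $b\in B^-$. Otherwise the image misses a literal of $b$, and so lies in a piece of $b$. Giving each of these branches its own copy of a member of $B^-$ shows that $C\in\mathcal T(F+G,B^-)$.

The input to Prune is therefore positive, and so is $U$. Since $U$ is contained in $Z\oplus(F+G+cB')$, condition 2 holds for $(F+G,B',d-1)$. Condition 1 holds by construction.

For condition 3, take any $C'\in\mathcal T(F+G,B')$. By Lemma 2 it lies in $\mathcal T(F,B)$, so its branches of size greater than $d$ form $F$. By the observation with $D=G+cB'$, its branches of size $d$ are mapped onto distinct members of $G$. By the choice of $C$, it has at least $|G|$ of them. Hence they form exactly $G$. □

**Lemma 4.** *Let $E$ have stem $Z$ and at most $n$ objects. Whatever the answers, Candidates outputs at most $R$ multisets. It calls Prune at most $1+LR$ times, on examples with at most $\max\{n,cK(L+1)\}$ local objects. If $E$ is positive, then one output is $\mathrm{br}(C)$ for a target clause $C$ that covers $Z\oplus c\,\mathrm{br}(E)$.*

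*Proof.* Every pool $B$ has at most $K$ local objects in total. It therefore has at most $K$ members, each of size at most $L$. A leaf of the search is identified by at most $c$ pairs, each consisting of a value of $d$ and a position in the pool. So there are at most $R$ leaves, all at depth $L$. In line 6, $F+G$ has at most $cK$ local objects and $B^-$ has at most $LK$. This gives the bounds.

If $E$ is positive, the initial state is good: the pruned example is positive, and no branch of size greater than $L$ fits into the pool. By Lemma 3, some state $(F,B,0)$ is good. Any $C\in\mathcal T(F,B)$ then has $\mathrm{br}(C)=F$. Repeated use of Lemma 2 gives $C\in\mathcal T(\emptyset,\mathrm{br}(E))$. □

## 5 Weak Object-based Queries

### 5.1 Eliminating membership queries

Our first learner adds all candidates to its hypothesis and leaves it to the equivalence oracle to refute the wrong ones. We also allow that oracle to err. A counterexample is *mislabeled* if $H$ and $T$ in fact agree on it. The answer "done" is assumed to be truthful.

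```
1  H = ∅
2  repeat
3  |  E = EQ(H);  if E = done then return H
4  |  if H covers E then delete from H all clauses that cover E
5  |  else for each F in Candidates(E) do
6  |  |  for each stem Z′ ⊆ stem(E) with at most t body literals do
7  |  |  |  add variabilize(Z′ ⊕ F) to H, if it has at most k variables
```
**Algorithm Learn-Weak:** Learns from EQs and a weak relevance oracle.

**Theorem 1.** *Let each clause of $T\in\mathcal H_D(P)$ have at most one branch. Suppose that the relevance oracle is $(\gamma,K)$-weak and at most $e$ counterexamples are mislabeled. Put $W=(LK+1)(|P|a^a+1)^t$. With probability at least $1-\delta$, Learn-Weak identifies $T$ after at most $m(e+1)(W+1)+1$ equivalence queries. For fixed $a$ and $t$, the number and size of all queries are polynomial in $m,e,|P|,n,K,1/\gamma$ and $\log(1/\delta)$.*

*Proof.* Let $\Phi$ be the number of target clauses present in $H$, up to renaming. Suppose that $E$ is a genuine positive counterexample. By Lemma 4 with $c=1$, Candidates outputs $\mathrm{br}(C)$ for a target clause $C$ that covers $E$. Line 6 tries the stem of $C$, so $C$ is added. It was absent before, because $H$ did not cover $E$. Thus $\Phi$ increases.

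A genuine negative counterexample deletes no target clause. A mislabeled counterexample either lowers $\Phi$ by at most $m$ or causes one extra call to Candidates. Since $\Phi\le m$, there are at most $m(e+1)$ such calls in all.

A stem has at most $|P|a^a$ body literals, so each call adds at most $W$ clauses. Every other counterexample deletes a clause. This bounds the number of EQs, and Lemmas 1 and 4 bound the relevance queries. □

The running time is also polynomial, apart from the coverage tests in line 4. These take polynomial time for fixed $k$.

For a verbose oracle we have $K=k+f$. For these theories, Theorem 1 replaces the factor $(k+f)^{k+f}$ in [17] by a polynomial, and uses no membership queries.

The theorem also extends to the conservative oracles of [17], which return part of a witness, provided that a nonempty witness is never omitted entirely. In place of Prune, ask once and keep only the branch containing the first local object returned, or no branch if there is none. A witness lies within one branch, so this preserves positivity, and the proof applies with $K=n$.

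### 5.2 Examples with several heads

The stem needs special treatment only because all candidates in a query share one head. Suppose instead that the relevance oracle accepts ground clauses with any number of positive literals. Coverage is still defined by $C\theta\subseteq E$, and Definition 1 now treats every object as local. Counterexamples and hypotheses remain definite.

Call a clause *connected* if its non-nullary literals, including the head, are linked together by shared variables.

**Theorem 2.** *Let $T\in\mathcal H_D(P)$ have no nullary body literals, and fix $a$. With EQs and a $(\gamma,K)$-weak oracle of this kind, the following hold with probability at least $1-\delta$.*

*(a) If all clauses are connected, $T$ is exactly learnable with queries whose number and size are polynomial in $m,|P|,n,K,1/\gamma$ and $\log(1/\delta)$.*

*(b) If coverage means ordinary subsumption and $k$ is fixed, $T$ is exactly learnable in time polynomial in the same quantities, with no assumption of connectivity.*

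*Proof.* Introduce a new predicate $q^*$ for each $q\in P$, and a new nullary predicate $g$. Encode a clause by turning each positive literal $q(\bar u)$ into a body literal $q^*(\bar u)$ and adding the head $g$. This preserves coverage and makes all objects local. The given oracle becomes a weak oracle for the encoded theory.

An encoded target stem has at most one body literal, which arises from a nullary head. Run Learn-Weak with $t=1$. Discard candidates that do not have exactly one starred literal, so that each hypothesis decodes to a definite theory. No target clause is discarded.

In case (a), each encoded clause has at most one branch, and the proof of Theorem 1 applies.

In case (b), let $T'$ consist of the at most $mk^k$ clauses obtained from the encoded target by identifying variables. Ordinary subsumption by the encoded target is the same as d-subsumption by $T'$. Run Candidates for $T'$ with $c=k$, and interpret $H$ under ordinary subsumption. Under this interpretation a clause of $T'$ still covers only positive examples, so it is never deleted.

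On a positive counterexample $E$, Lemma 4 shows that some $C\in T'$ covering $Z\oplus k\,\mathrm{br}(E)$ is added. Merging the $k$ copies of each branch shows that $C$ subsumes $E$ in the ordinary sense, so $C$ is new. There are thus at most $mk^k$ positive counterexamples. Each adds polynomially many clauses, and each negative counterexample deletes at least one. □

### 5.3 Noisy pairing queries

We return to single heads and d-subsumption, and place no restriction on the target.

**Definition 2.** *A pairing oracle is $(\beta,p)$-noisy if the following hold for every pair of positive examples, given any previous interaction. With probability at least $1/2+\beta$, it is right about whether the answer is false. If the examples share a target clause, then with probability at least $p$ it returns a mapping that a perfect oracle could return. Its behavior is otherwise arbitrary, in particular when an argument is negative.*

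An oracle that answers adversarially with probability at most $\eta<1/2$ is $(1/2-\eta,1/2)$-noisy. The definition also allows almost all returned mappings to be wrong.

We use the oracle in two ways. First, a majority vote over $O(\beta^{-2}\log(1/\delta'))$ queries decides, with error at most $\delta'$, whether two positive examples share a target clause. We call this test Share.

Second, fix a positive example $E$ and let $T_E$ be the set of target clauses that cover it. If $T_E$ covers $U$, then with probability at least $p$ the local objects of $U$ matched by $\mathrm{PQ}(U,E)$ form a witness for $T_E$. As noted after Definition 1, this gives a $(1,K)$-weak relevance oracle for $T_E$, with $K=\lceil(k+1)/p\rceil$.

```
1  S = ∅, H = ∅
2  repeat
3  |  E = EQ(H);  if E = done then return H
4  |  if H covers E then delete from H all clauses that cover E
5  |  else
6  |  |  Z = stem(E)
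7  |  |  for each s ∈ S that can be renamed to have the head of E do
8  |  |  |  rename s accordingly
9  |  |  |  if Share(s, Z ⊕ br(E)) then Z = Z ∩ stem(s)
10 |  |  E* = Z ⊕ br(E);  add E* to S
11 |  |  for each F in Candidates(E*), using the oracle PQ(·, E*), do
12 |  |  |  add variabilize(Z ⊕ F) to H, if it has at most k variables
```
**Algorithm Learn-Noisy-PQ:** Learns $\mathcal H_D(P)$ from EQs and noisy PQs.

**Theorem 3.** *Let $T\in\mathcal H_D(P)$ be arbitrary, and let the pairing oracle be $(\beta,p)$-noisy with $\beta,p>0$. Put $M=m(|P|a^a+1)$. With probability at least $1-\delta$, Learn-Noisy-PQ identifies $T$ after at most $M(R+1)+1$ equivalence queries. For fixed $a$ and $c$, the number and size of all queries are polynomial in $m,k,|P|,n,1/\beta,1/p$ and $\log(1/\delta)$. For fixed $a$ and $k$, the algorithm learns every such $T$ in polynomial time.*

*Proof.* The example $Z\oplus\mathrm{br}(E)$ is positive at line 6. If it shares a clause with $s$, the stem of that clause lies in $Z\cap\mathrm{stem}(s)$, so line 9 keeps the example positive. Hence all members of $S$ are positive, and Share is applied only to positive examples.

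Apply Lemma 4 to the theory $T_{E^*}$. It gives a target clause $C$ covering $E^*$ such that line 12 adds the variabilized form of $Z\oplus\mathrm{br}(C)$. This clause contains $C$, so it covers no negative example and is never deleted. Charge the round to $C$.

Suppose that an earlier round, which stored $s$, was also charged to $C$. Then $C$ covers $s$. It also covers every version of $Z\oplus\mathrm{br}(E)$ in the present round, since each contains $E^*$. So the test on $s$ succeeded, and the final $Z$ is contained in $\mathrm{stem}(s)$.

This containment is strict. Otherwise $\mathrm{stem}(s)\subseteq\mathrm{stem}(E)$. Since $C$ covers $E$, the clause obtained earlier from $\mathrm{stem}(s)\oplus\mathrm{br}(C)$ would then cover $E$. That clause is in $H$, so the round would have ended at line 4.

The stems of the rounds charged to one clause therefore decrease strictly. A stem has at most $|P|a^a$ body literals, so there are at most $M$ positive counterexamples. Each adds at most $R$ clauses, and each negative counterexample deletes at least one. This gives the bound on EQs.

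There are at most $M^2$ calls to Share and $M$ calls to Candidates, so Lemmas 1 and 4 bound the PQs. For fixed $k$ we may take $c=k$, and coverage tests then take polynomial time. □

Theorem 3 answers the question of [17] in that paper's sense of polynomial learnability, in which $a$ and $k$ are constants. Candidates may submit negative examples, although it relies on nothing that is said about them. For one-branch theories even this can be avoided.

**Proposition 1.** *Suppose that each target clause has at most one branch, and that each PQ on positive examples is answered correctly with probability at least $1/2+\beta$, given the past. For fixed $a$, the target is exactly learnable in time polynomial in $m,|P|,n,1/\beta$ and $\log(1/\delta)$. With probability at least $1-\delta$, the learner succeeds and asks PQs only about positive examples.*

*Proof.* We first define a procedure Pick on positive examples $U$. While $U$ has at least two branches, ask $\mathrm{PQ}(U,U)$ repeatedly. An answer votes for a branch if the matched local objects of the first argument form a nonempty subset of that branch's objects. Delete a branch with the fewest votes.

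If deleting a branch would make $U$ negative, every correct answer votes for it. After $O(\beta^{-2}\log(1/\delta'))$ queries, that branch has a strict majority with probability at least $1-\delta'$, and so it survives. Thus Pick returns a positive subset of $U$ with at most one branch.

Maintain a set $S$ of such examples, and let $H$ be its variabilized form. Every counterexample $E$ is then positive. If $E$ shares a clause with no member of $S$, add $\mathrm{Pick}(E)$. Otherwise let $E$ share a clause $C$ with $s\in S$, renamed to have the head of $E$.

- If $\mathrm{stem}(s)\not\subseteq\mathrm{stem}(E)$, replace the stem of $s$ by the intersection. The result is still covered by $C$.
- Otherwise $s$ has a branch $b$ that does not embed in $E$. So $C$ does not use all of $b$, and it covers the example formed from $\mathrm{stem}(s)$ and the pieces of $b$. Replace $s$ by the result of Pick on that example.

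In both cases $s$ shrinks strictly, up to renaming. No two members of $S$ ever share a target clause, so $|S|\le m$. Hence there are at most $m(|P|n^a+1)$ counterexamples. No coverage test is needed. □

### 5.4 Recursive Horn theories

Weak relevance also helps in Khardon's setting of learning from interpretations [15]. Here clauses interact, and labels are no longer monotone in the set of true atoms. We work in the PAC model.

In this subsection all predicates have positive arity. An *interpretation* is a finite set of objects together with a set of true atoms. It *violates* the Horn clause $A\to h$ if some injective $\theta$ makes all of $A\theta$ true and $h\theta$ false. The head may be $\bot$, which is always false.

We assume that each target clause has a nonempty connected body that contains all its variables. Recursion is unrestricted. Definition 1 is read with "violates $T$" in place of "positive", and with all objects local. Lemma 1 then holds with the same proof.

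For a list $Y$ of nonempty interpretations, $\mathrm{Select}(Y)$ applies Prune to their disjoint union. It returns the original members that retain at least one object, of which there are at most $K$.

If some member of $Y$ violates $T$, then so does some member of $\mathrm{Select}(Y)$. Indeed, the union violates $T$, and hence so does the pruned union. By connectivity, this violation lies within one member. Deleting objects does not change the truth of atoms over the remaining objects, so that member violates $T$.

For an injective map $\theta$ from $x_1,\dots,x_j$ to the objects of $I$, the *$j$-view* $I^\theta$ is the interpretation on $x_1,\dots,x_j$ in which $\alpha$ is true exactly when $\alpha\theta$ is true in $I$. We identify a view with its set of true atoms. Intersecting views is the pairing operation of [15].

```
1  H = ∅;  V = the training examples that violate T
2  while V ≠ ∅, for at most m rounds, do
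3  |  for j = 1, …, k do
4  |  |  D = all j-views of members of V;  Y = Select(D)
5  |  |  while Y ≠ ∅ do
6  |  |  |  for each y ∈ Y and each h that is ⊥ or an atom false in y do
7  |  |  |  |  if no training model of T violates y → h then add y → h to H
8  |  |  |  Y = Select({ y ∩ v : y ∈ Y, v ∈ D, y ⊄ v })
9  |  remove from V the examples that violate H
10 return H
```
**Algorithm Learn-Horn:** Fits a labeled sample using a weak relevance oracle. The condition in line 8 means that $y\cap v\ne y$.

**Theorem 4.** *Fix $a$ and $k$, and put $\ell=|P|k^a$. Given a bound $m$ and a $(\gamma,K)$-weak oracle, the theories above are PAC learnable from interpretations under every distribution. The sample size is $O((mkK\ell^3+\log(1/\delta))/\varepsilon)$. The time is polynomial in $m,|P|,n,K,1/\gamma,1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* There are at most $\ell$ atoms over $x_1,\dots,x_k$. Line 8 lowers the largest size of a member of $Y$, so the inner loop runs at most $\ell+1$ times. One round therefore takes polynomial time and adds at most $kK(\ell+1)^2$ clauses.

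Consider a round. Let $j$ be the least number of variables in a target clause violated by a member of $V$. For this $j$, some member of $D$ violates $T$, and so does some member of the first $Y$. Take the last $Y$ that has a violating member, and call that member $y$. By the property of Select, no intersection $y\cap v\ne y$ with $v\in D$ violates $T$.

Let $y$ violate the target clause $C=(A\to h)$. Now $y$ is an intersection of views in $D$. Under the violating substitution, all of these views contain the body, and at least one falsifies the head. So a member of $V$ violates $C$. By the choice of $j$, the clause $C$ has exactly $j$ variables. Rename them so that $A\subseteq y$ and $h\notin y$.

Any violation of $y\to h$ is a violation of $C$. Hence no model of $T$ violates $y\to h$, and line 7 adds it.

Now let $I\in V$ violate $C$ through $\theta$. Then $y\cap I^\theta$ violates $C$, which forces $y\subseteq I^\theta$. So $I$ violates $y\to h$ and is removed in line 9.

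Thus each round removes all remaining violators of some target clause that still had one. After at most $m$ rounds $V$ is empty, and $H$ is consistent with the sample.

The hypothesis has at most $mkK(\ell+1)^2$ clauses, drawn from a set of at most $2^\ell(\ell+1)$. It therefore lies in a fixed class $\mathcal H$ with $\ln|\mathcal H|=O(mkK\ell^3)$. By Occam's razor [5], after $(\ln|\mathcal H|+\ln(2/\delta))/\varepsilon$ examples, every consistent member of $\mathcal H$ has error at most $\varepsilon$ with probability at least $1-\delta/2$. We allot the remaining $\delta/2$ to Prune. □

Targets with the usual semantics, in which $\theta$ need not be injective, are included. Identifying variables in all possible ways preserves our assumptions and multiplies $m$ by at most $k^k$.

### 5.5 Limits of object-based feedback

The two thresholds, and the restrictions on stems and branches in Theorems 1 and 2, are forced by the hardness of learning DNF. DNF formulas are not PAC learnable in polynomial time if local pseudorandom generators with arbitrary polynomial stretch exist [10].

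**Proposition 2.** *DNF formulas are PAC learnable in polynomial time if there is a polynomial-time exact learner, using EQs, for any of the following:*

1. *one-branch theories with $t=0$, given a relevance oracle with $\gamma=0$;*
2. *theories with no branches and unbounded $t$, given perfect ROQs and $(0,1/2)$-noisy PQs;*
3. *two-branch theories with $t=0$, given perfect ROQs;*
4. *theories with $t=0$ and unbounded $k$ under ordinary subsumption, given a $(1,|P|)$-weak oracle.*

*Proof.* It suffices to PAC learn a monotone DNF formula $\varphi$ [14]. In each case we encode each term $\tau$ as a clause, and each assignment $z$ as an example that is positive exactly when $\varphi(z)=1$. We then answer the object-based queries without knowing $\varphi$. Identify terms and assignments with sets of indices, and write $A_\tau(X)$ for $\{A_i(X):i\in\tau\}$.

1. Use the clauses $O(X),A_\tau(X)\to g$ and the examples $O(o),A_z(o)\to g$. Point at a uniformly random object.

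2. Use the clauses $A_\tau(X)\to q(X)$ and the examples $A_z(o)\to q(o)$. The head object is always the correct ROQ answer. For a PQ, toss a fair coin between *false* and the map between the head objects.

3. Use the clauses $O(X),A_\tau(X),D(Y)\to g$, together with $O(X),O(Y)\to g$. The examples are $O(o),A_z(o),D(o')\to g$. If a queried positive example has at least two $O$-objects, return two of them. Otherwise return its unique $O$-object and any other object satisfying $D$. Either answer is a witness. It is minimal because all witnesses have two objects.

4. Use the clauses $\{A_i(X_i):i\in\tau\}\to g$ and the examples $\{A_i(o_i):i\in z\}\to g$. For each $A_i$ in the body of the query, return one object that satisfies it. This set has at most $|P|$ members and contains every essential object.

Any hypothesis can be evaluated on these examples in polynomial time. In the first three cases there are at most two objects. In the fourth, each variable can be matched separately. Simulating EQs with random examples [1] now gives the PAC learner. □

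## 6 Summary and Future Work

Object-based feedback does not have to be accurate to replace membership queries. An inverse polynomial advantage over random pointing suffices for exact learning of connected definite theories and for PAC learning of connected Horn theories. Pairing queries tolerate every noise rate below $1/2$. In each case the learner keeps a set of alternatives that is known to contain a good one, without needing to know which.

Several questions remain. Theorem 4 is a PAC result, and we do not know whether it holds with adversarial equivalence queries. We also do not know whether the exponential dependence on $c$ in Theorem 3 is necessary. Our oracles must keep their advantage given the past, so random errors that persist across isomorphic queries need a separate analysis. Finally, it remains to be tested whether people, or automatic relevance heuristics, satisfy Definition 1 on the composite examples that these algorithms construct.

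## References

1. Angluin, D.: Queries and concept learning. Machine Learning 2, 319–342 (1988)
2. Angluin, D., Frazier, M., Pitt, L.: Learning conjunctions of Horn clauses. Machine Learning 9, 147–164 (1992)
3. Angluin, D., Slonim, D.K.: Randomly fallible teachers: Learning monotone DNF with an incomplete membership oracle. Machine Learning 14, 7–26 (1994)
4. Balcan, M.F., Hanneke, S.: Robust interactive learning. In: COLT (2012)
5. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Occam's razor. Information Processing Letters 24, 377–380 (1987)
6. Bodlaender, H.L., Downey, R.G., Fellows, M.R., Hermelin, D.: On problems without polynomial kernels. Journal of Computer and System Sciences 75, 423–434 (2009)
7. Bshouty, N.H., Eiron, N.: Learning monotone DNF from a teacher that almost does not answer membership queries. Journal of Machine Learning Research 3, 49–57 (2002)
8. ten Cate, B., Dalmau, V., Kolaitis, P.G.: Learning schema mappings. ACM Transactions on Database Systems 38(4) (2013)
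9. ten Cate, B., Funk, M., Jung, J.C., Lutz, C.: On the non-efficient PAC learnability of conjunctive queries. arXiv:2208.10255 (2022)
10. Daniely, A., Vardi, G.: From local pseudorandom generators to hardness of learning. In: COLT (2021)
11. Deutch, D., Gilad, A.: Query by provenance. arXiv:1602.03819 (2016)
12. Fortune, S.: A note on sparse complete sets. SIAM Journal on Computing 8, 431–433 (1979)
13. Hemaspaandra, L.A., Jiang, Z., Rothe, J., Watanabe, O.: Polynomial-time multi-selectivity. Journal of Universal Computer Science 3, 197–229 (1997)
14. Kearns, M., Li, M., Pitt, L., Valiant, L.G.: On the learnability of Boolean formulae. In: STOC (1987)
15. Khardon, R.: Learning function-free Horn expressions. Machine Learning 37, 241–275 (1999)
16. Selman, A.L.: P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. Mathematical Systems Theory 13, 55–65 (1979)
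17. Selman, J., Fern, A.: Learning first-order definite theories via object-based queries. In: ECML PKDD (2011)
18. Yang, L., Blum, A., Carbonell, J.: Learnability of DNF with representation-specific queries. In: ITCS (2013)
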